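# The Limits of Exponential Expressivity of Fourier Neural Operators: Mode Truncation Caps Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how chaotic a wide random Fourier neural operator (FNO) can be made. The mean-field theory of Koshizuka et al. assigns to the FNO the same expansion factor $\chi$ as a densely connected network, and $\chi$ is unbounded in the weight variance. We prove that mode truncation imposes a ceiling that depends on the spatial dimension. In two or more dimensions, a purely spectral, alias-free FNO needs $\Omega(\log(1/\epsilon))$ layers to separate a generic input from any input at distance $\epsilon$. This holds for every schedule of weight and bias variances, and for a class of activations that includes Tanh and ReLU. In one dimension the required depth is $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$. Both bounds are attained, uniformly in the number of modes, whereas a densely connected network needs only $O(\log\log(1/\epsilon))$ layers. For Tanh, we also determine the rate of gradient explosion up to constants throughout the chaotic phase, including the effects of a finite grid and of the pointwise module.

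## 1 Introduction

Neural operators learn solution operators of partial differential equations, and the FNO [11] is among the most widely used. A Fourier layer keeps finitely many frequencies, mixes the channels at each frequency, and applies a pointwise activation.

Koshizuka, Fujisawa, Tanaka and Sato [10] studied the expressivity and trainability of this architecture at initialization. Expressivity refers to how fast two inputs are pulled apart, and trainability to how fast gradients grow. Near the spatially constant fixed point, they found that both are governed by the factor $\chi$ of the densely connected network (DCN), and that truncation does not alter the backward rate.

In a DCN, $\chi$ can be made arbitrarily large, and steep activations improve exponential separation to doubly exponential separation. It is natural to ask whether the exponential expressivity of the FNO can be improved in the same way. Linearization cannot decide this, because the constant fixed point is unstable in the chaotic phase.

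In this study, we answer the question for the full nonlinear mean-field dynamics. For a purely spectral FNO on the $M$-dimensional torus, the results are as follows.

| Network | Layers needed to separate inputs at distance $\epsilon$ | Growth of the squared gradient per layer (Tanh, $\chi\ge1$) |
|---|---|---|
| DCN (known) | $O(\log\log\frac1\epsilon)$ | $\chi$ |
| FNO, $M=1$ | $(2+o(1))\log\frac1\epsilon\big/\log\log\frac1\epsilon$ | $\Theta(1+\log\chi)$ |
| FNO, $M\ge2$ | $\Theta(\log\frac1\epsilon)$ | $\Theta(1)$ |

With $K$ modes and $N$ grid points per axis, and a pointwise module of relative variance $\tau$, the gradient factor gains a term of order $(\tau+(K/N)^M)\chi$. For $M\ge2$, unbounded rates therefore come only from aliasing and from the pointwise module.

The main tool is an entropy inequality. A layer that strongly amplifies perturbations must also raise a geometric mean of the power spectrum, and this mean never exceeds the variance of the features. The argument does not require convergence to a fixed point.

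## 2 Background

### 2.1 Fourier Neural Operators

The original FNO [11] adds a Fourier convolution module and a pointwise, densely connected (DC) module in every layer. The simplified FNO of [10] omits the DC module. On a grid, the high frequencies created by the activation fold back into the retained band. This aliasing has been studied as an obstacle to resolution-independent learning [2].

### 2.2 Mean-field Theory for Neural Networks

The ordered and chaotic phases were identified for DCNs in [13, 14], for convolutional networks in [15], and for FNOs in [10]. Kim [9] derived kernel and susceptibility recursions for FNOs with frequency coupling, and used them to obtain criticality conditions. To our knowledge, no earlier work bounds the chaotic phase of the FNO uniformly in the initialization. For DCNs no such bound exists, since the correlation map of the sign activation has infinite slope at correlation one [4].

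The closest results for a single layer come from probability. For a Gaussian field with correlation function $\rho$, integrability of $(1-\rho(x)^2)^{-1/2}$ is the classical condition for a square-integrable local time [3, 7]. Maini [12] showed that spatial integration can make excursion volumes Malliavin differentiable; see also [1]. For smooth nondegenerate fields the singularity is $1/|x|$, which explains the threshold $M=2$.

Those results concern a prescribed field. In a deep network the field is produced by earlier layers, and it can be almost constant or almost one-dimensional. The gain of a single layer is then unbounded, and our contribution is to control the product of the gains.

## 3 A mean-field theory for the chaotic phase

Section 3.1 defines the model, Section 3.2 states the results, and Section 3.3 discusses initialization. The proofs are in Appendices A–C.

### 3.1 Problem setting

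We work on $(\mathbb R/2\pi\mathbb Z)^M$ and write $|\cdot|$ for the maximum norm. For $K\ge2$, the retained modes are
$$\Lambda=\{k\in\mathbb Z^M:|k|\le K-1\},\qquad n=\#\Lambda=(2K-1)^M.$$
For $N\ge2K-1$, let $\mu_N$ be the uniform probability measure on the grid of spacing $2\pi/N$. The alias-free case $N=\infty$ uses the Haar probability measure $\mu=\mu_\infty$. Put
$$\widehat F^N(k)=\int F(x)e^{-ik\cdot x}\,d\mu_N,\qquad \widehat F=\widehat F^\infty,\qquad PF(x)=\sum_{k\in\Lambda}\widehat F^N(k)e^{ik\cdot x}.$$

A layer of width $D$ is
$$\mathbf H_{\ell+1}(x)=\sum_{k\in\Lambda}e^{ik\cdot x}\,\mathbf R_{\ell,k}\,\widehat{\phi_\ell(\mathbf H_\ell)}^N(k)+\mathbf W_\ell\,\phi_\ell(\mathbf H_\ell(x))+\mathbf b_\ell .$$
The parameters are centered Gaussians, independent apart from $\mathbf R_{\ell,-k}=\overline{\mathbf R_{\ell,k}}$, and $\mathbf R_{\ell,k}$ is circularly symmetric for $k\ne0$. The entries of $\mathbf R$, $\mathbf W$ and $\mathbf b$ have variances $\sigma_\ell^2/D$, $\tau\sigma_\ell^2/D$ and $\sigma_{b,\ell}^2$, where $\sigma_\ell>0$ and $0\le\tau\le1$. The simplified FNO has $\tau=0$. The initialization of the original FNO in [10] has $\tau=1$.

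As in [10], we work at infinite width. One channel, evaluated on two inputs, is then a centered, jointly stationary Gaussian pair $(h_\ell,\tilde h_\ell)$. For $y,z\in\{h,\tilde h\}$,
$$\mathbb E[y_{\ell+1}(x)z_{\ell+1}(0)]=\sigma_\ell^2\,(P+\tau I)\big[\mathbb E\,\phi_\ell(y_\ell(\cdot))\phi_\ell(z_\ell(0))\big](x)+\sigma_{b,\ell}^2. \tag{1}$$
The initial pair is any such pair with spectrum in $\Lambda$. A first Fourier convolution produces one from any two deterministic inputs. Write
$$\Sigma_\ell(x)=\mathbb E[h_\ell(x)h_\ell(0)],\quad q_\ell=\Sigma_\ell(0),\quad p_\ell=\widehat\Sigma_\ell,\quad d_\ell=\mathbb E(h_\ell(0)-\tilde h_\ell(0))^2 .$$

Call a function *positive definite* (PD) if it is real and continuous and has nonnegative Fourier coefficients. The gradient covariance satisfies
$$G_\ell=V_\ell\cdot(P+\tau I)G_{\ell+1},\qquad V_\ell(x)=\sigma_\ell^2\,\mathbb E[\phi_\ell'(h_\ell(x))\phi_\ell'(h_\ell(0))]. \tag{2}$$
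The terminal value $G_L$ is a fixed PD function with $(PG_L)(0)>0$, and $G_\ell(0)$ is the mean squared gradient. For $\tau=0$, this is the stationary form of the backward recursion in [10, Appendix B], before $\Sigma_\ell$ is replaced by the constant fixed point. All our theorems concern (1) and (2).

**Standing assumption.** We assume that $p_0(k)>0$ for every $k\in\Lambda$. If $N<\infty$, we also assume that the input is *symmetric*, meaning that $p_0$ is invariant under permutations and sign changes of the coordinates. Symmetry is automatic for $M=1$. Neither condition is imposed on $\tilde h_0$.

**Definition 3.1.** Fix $\beta\ge1$. An activation $\phi$ is *admissible* if it is nonconstant, non-decreasing and locally Lipschitz, and $\phi'(2t)\le\beta\phi'(t)$ for almost every $t$.

Tanh, erf, hard Tanh, ReLU, leaky ReLU and ELU are admissible with $\beta=1$, and softplus is admissible with $\beta=2$. Positive rescaling of the argument or the value does not change $\beta$, so arbitrarily steep activations are allowed.

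All $\phi_\ell$ are assumed admissible. Positive constants $c,C$, and the constants in $\asymp$, depend only on $M$ and $\beta$.

### 3.2 Limits of expressivity and trainability

Let $m=(n+1)/2$, and let $p_{\ell,(1)}\le\dots\le p_{\ell,(n)}$ be the values of $p_\ell$ on $\Lambda$. Define
$$\Phi_\ell=n\Big(\prod_{j=1}^m p_{\ell,(j)}\Big)^{1/m},\qquad \kappa=\frac{q_0}{\Phi_0}.$$
The arithmetic–geometric mean inequality gives $\Phi_\ell\le q_\ell$, and a flat input spectrum has $\kappa=1$. The quantity $\Phi_\ell$ is a trimmed version of the geometric mean in the Kolmogorov–Szegő entropy formula. Also define
$$Q=\Big\{x:|x|\le\frac1{MK}\Big\},\qquad A=Q\setminus\tfrac12Q,\qquad a_\ell=K^M\int_AV_\ell\,d\mu .$$
Thus $a_\ell$ measures the gain of layer $\ell$ at the scale of the shortest retained wavelength.

**Lemma 3.2 (Entropy inequality).** For every $\ell$, the spectrum $p_\ell$ is positive on $\Lambda$, and $\Phi_{\ell+1}\ge c\,a_\ell\Phi_\ell$.

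The smaller scales are accounted for by the function
$$\Gamma(r)=1+\mathbf 1_{\{M=1\}}\log r+\big(\tau+(K/N)^M\big)r,\qquad r\ge1 .$$

**Theorem 3.3 (Ceiling on expressivity).** There is $C_0=C_0(M,\beta)\ge1$ with the following property. Let $0<\epsilon\le1$ and $d_0\le\epsilon^2q_0$. For every choice of variances and admissible activations,
$$\frac{d_L}{q_L}\le\frac{d_L}{\Phi_L}\le\big(C_0\Gamma(1/\epsilon)\big)^L\kappa\,\epsilon^2,$$
provided the right side is at most $1/100$. In particular, $d_L\ge q_L$ requires
$$L\ \ge\ \frac{2\log(1/\epsilon)-\log(100\kappa)}{\log\big(2C_0\Gamma(1/\epsilon)\big)} .$$

The variances and activations may depend on the layer, on $\epsilon$ and on the inputs.

To show sharpness, let both inputs have spectrum $1/n$ on $\Lambda$, with cross-spectrum $(1-\epsilon^2/2)/n$. Then $q_0=\kappa=1$ and $d_0=\epsilon^2$. Let $L^*(\epsilon)$ be the least depth at which some choice of variances and admissible activations achieves $d_L\ge q_L$.

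**Theorem 3.4 (Optimal depth).** Let $\tau=0$ and $N=\infty$. As $\epsilon\to0$, uniformly in $K\ge2$,
$$L^*(\epsilon)=(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad(M=1),\qquad L^*(\epsilon)\asymp\log\frac1\epsilon\quad(M\ge2).$$
Steep Tanh networks without biases attain both rates.

For comparison, a sign DCN maps correlation $1-\eta$ to $\frac2\pi\arcsin(1-\eta)\le1-0.9\sqrt\eta$. It therefore separates the inputs in $O(\log\log(1/\epsilon))$ layers.

Neither the input condition nor the dependence on $\beta$ can be dropped from Theorem 3.3:

- On spatially constant inputs, the FNO is a DCN.
- For $\phi(t)=t^j$ with $j$ odd, no biases and $\tilde h_0=(1+\epsilon)h_0$, we have $d_L/q_L\ge j^{2L}\epsilon^2$.

We now turn to gradients. For Tanh with constant variances, let $q^*$ be the largest solution of $q=(1+\tau)\sigma^2\,\mathbb E\tanh^2(\sqrt q\,\xi)+\sigma_b^2$, where $\xi\sim\mathcal N(0,1)$. Set
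$$\chi=(1+\tau)\sigma^2\,\mathbb E\big[\tanh'(\sqrt{q^*}\,\xi)^2\big].$$
This is the factor $\chi_{c^*}$ of [10] at $c^*=1$.

**Theorem 3.5 (Trainability).**

(a) If $M\ge2$, $\tau=0$ and $N=\infty$, then for all variances and admissible activations,
$$\frac{(PG_0)(0)}{(PG_L)(0)}\le C^L\kappa\,\frac{q_L}{q_0}.$$

(b) For Tanh with constant variances and $\chi\ge1$, and for all $M,K,N,\tau$,
$$\limsup_{L\to\infty}G_0(0)^{1/L}\le C\,\Gamma(\chi).$$
If the input is symmetric, then also $\liminf_{L\to\infty}G_0(0)^{1/L}\ge c\,\Gamma(\chi)$.

The rate $\chi$ of [10, Theorem 3.5] is exact at the constant fixed point. Part (b) shows that it can exceed the rate on generic inputs by an arbitrarily large factor.

### 3.3 Consequences for initialization

**Simplified FNO without aliasing.** With Tanh and a fixed bias variance, $\chi\asymp\sigma$ for large $\sigma$. The actual gradient factor has order $\log\sigma$ for $M=1$ and is bounded for $M\ge2$. A bounded factor may still exceed one, so this does not remove the need to initialize very deep networks near criticality.

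**Simplified FNO on a grid.** For $M\ge2$, the gradient factor stays bounded as $\chi\to\infty$ exactly when $N\gtrsim K\chi^{1/M}$. On coarser grids it is dominated by aliasing. Refining the grid then reduces gradient explosion without changing any weight.

**Original FNO.** With $\tau=1$ we have $\Gamma(\chi)\asymp\chi$, which agrees in order with [10]. For $M\ge2$ on a sufficiently fine grid, the ceiling holds exactly when $\tau\lesssim1/\chi$.

## 4 Conclusion

In two or more dimensions, the exponential expressivity of the alias-free spectral FNO cannot be improved beyond a constant rate by any variance schedule or admissible activation. In one dimension, the best possible improvement reduces the depth by a factor of order $\log\log(1/\epsilon)$. The same function $\Gamma$ gives the rate of gradient explosion for Tanh, up to constants.

The analysis is limited to infinite width and to initialization, and we have not optimized the constants. Finite width, non-monotone activations, and non-symmetric inputs on multidimensional grids are left open.

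## Appendix A. Proof of Theorem 3.3

**Notation.** We drop the layer index and mark the next layer by a superscript $+$. Put $\psi=\sigma\phi$. By admissibility, $\psi$ and $\psi'$ grow at most polynomially.

Let $S_t$ be the $2\times2$ matrix with diagonal entries $q$ and off-diagonal entries $q-t$. Its eigenvalues are $2q-t$ and $t$, with eigenvectors $(1,1)$ and $(1,-1)$. Write $\mathbb E_S$ for expectation over $z\sim\mathcal N(0,S)$, and define
$$f(q-t)=\mathbb E_{S_t}[\psi(z_1)\psi(z_2)],\qquad v(t)=\mathbb E_{S_t}[\psi'(z_1)\psi'(z_2)],\qquad g(t)=f(q)-f(q-t).$$
By the Hermite expansion [5], $f$ is a power series with nonnegative coefficients, both $f$ and $f'$ converge on $[-q,q]$, and $v(t)=f'(q-t)$. Since $\psi'\ge0$, we have $v\ge0$ on $[0,2q]$. On $[0,q]$, the function $v$ is positive and non-increasing, and $g$ is increasing and concave.

Put
$$u=q-\Sigma,\qquad U=\max_Qu,\qquad \langle F\rangle_N=K^M\int_QF\,d\mu_N.$$
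Then
$$\Sigma^+=(P+\tau I)f(\Sigma)+\sigma_b^2,\qquad V=f'(\Sigma)=v(u).$$

Sums, products and $P$ preserve PD functions. A PD function $F$ satisfies $|F|\le F(0)$, $(PF)(0)\le F(0)$, and
$$\widehat F^N(k)=\sum_{j\equiv k\ (\mathrm{mod}\ N)}\widehat F(j)\ge\widehat F(k).$$
For $N=\infty$, congruence means equality.

For $k\in\Lambda$ and $x\in Q$, we have $|k\cdot x|\le1$ and hence $\cos(k\cdot x)\ge1/2$. Induction on the layer gives $\Sigma\ge0$ on $Q$. Therefore
$$U\le q,\qquad a\ge c\,v(U)>0. \tag{3}$$

**Proof of Theorem 3.3.** We use the lemmas proved below. Write $\Gamma=\Gamma(1/\epsilon)$. For a sufficiently large constant $C_1$, define
$$\delta_0=\epsilon^2q_0,\qquad \delta_{\ell+1}=C_1\Gamma a_\ell\delta_\ell.$$
Take $C_0=\max(1,C_1/c)$, with $c$ from Lemma 3.2. For $\ell\le L$, that lemma gives
$$\frac{\delta_\ell}{q_\ell}\le\frac{\delta_\ell}{\Phi_\ell}\le(C_0\Gamma)^\ell\kappa\epsilon^2\le\frac1{100}.$$

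It suffices to show by induction that $d_\ell\le\delta_\ell$ and $U_\ell\le\delta_\ell/\epsilon^2$. Both hold at $\ell=0$. Suppose they hold at some layer $\ell<L$.

By Lemma A.1, the monotonicity of $v$, and (3),
$$v(\delta)\le Cv(U)/\epsilon\le Ca/\epsilon.$$
Apply Lemma A.3, and then Lemma A.4 with $r=C/\epsilon$. Since $\Gamma(C/\epsilon)\le C'\Gamma$, we obtain $d^+\le C\Gamma a\delta$. Lemma A.5 gives $U^+\le CaU\le Ca\delta/\epsilon^2$. These constants do not depend on $C_1$, so a large $C_1$ closes the induction.

Finally, $d_L\ge q_L$ forces $(C_0\Gamma)^L\kappa\epsilon^2>1/100$, which gives the depth bound. ∎

**Lemma A.1 (Gaussian comparison).** Let $F\ge0$ on $\mathbb R^2$ satisfy $F(2z)\le\gamma F(z)$ almost everywhere. If $0\prec S'\preceq4S$, then
$$\mathbb E_{S'}F\le4\gamma\sqrt{\det S/\det S'}\ \mathbb E_SF. \tag{4}$$
Consequently, for $0<s\le t\le3q/2$,
$$v(s)\le C\sqrt{t/s}\ v(t),\qquad g(t)\le Ct\,v(t). \tag{5}$$

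*Proof.* The density of $\mathcal N(0,S')$ is at most $4\sqrt{\det S/\det S'}$ times that of $\mathcal N(0,4S)$. Also $\mathbb E_{4S}F\le\gamma\mathbb E_SF$. This proves (4).

For (5), note that $S_s\preceq4S_t$ and $\det S_t/\det S_s\le t/s$. Apply (4) to $F(z)=\psi'(z_1)\psi'(z_2)$ with $\gamma=\beta^2$. Integrating over $s\in(0,t)$ gives the bound on $g$. ∎

The next proof bounds a geometric mean of the ratios $p^+(k)/p(k)$, in the spirit of the Friedland–Karlin inequalities [6]. To handle the nonlinearity, we first cap the spectrum at its median.

**Proof of Lemma 3.2.** Assume inductively that $p>0$ on $\Lambda$. Let $t=p_{(m)}$ and $\bar p=\min(p,t)$ on $\Lambda$.

*Step 1: $u\ge cnt$ on $A$.* Let $x\in A$, say with $|x_1|>1/(2MK)$. Put $w=\lfloor(2K-1)/3\rfloor\ge K/3$. On each line of $\Lambda$ parallel to the first axis, the values $k\cdot x$ form an arithmetic progression of step $|x_1|$. At most $w$ of them have modulus less than $w|x_1|/2$.

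Hence at most $n/3$ modes satisfy $|k\cdot x|<1/(12M)$. At least $n/2$ modes have $p(k)\ge t$. Since $|k\cdot x|\le1$ on $\Lambda$,
$$u(x)\ge\sum_{k\in\Lambda}p(k)(1-\cos k\cdot x)\ge\frac{nt}6\Big(1-\cos\frac1{12M}\Big).$$

*Step 2: a linear lower bound.* Define
$$\Sigma_*(x)=\frac12\sum_{k\in\Lambda}\bar p(k)e^{ik\cdot x},\qquad W=f'(\Sigma-\Sigma_*)=v(u+\Sigma_*).$$
Both $\Sigma_*$ and $\Sigma-\Sigma_*$ are PD, and $|\Sigma-\Sigma_*|\le q$. Thus $W$ is PD and pointwise nonnegative.

On $A$ we have $0\le\Sigma_*\le\frac12\min(q,nt)$. Step 1 and (3) give $u\le u+\Sigma_*\le\min(Cu,3q/2)$ there. By (5),
$$W\ge cV\quad\text{on }A. \tag{6}$$

Expand each power of $\Sigma=(\Sigma-\Sigma_*)+\Sigma_*$ by the binomial theorem. All terms are PD, and the terms linear in $\Sigma_*$ contribute $\Sigma_*W$ to $f(\Sigma)$. Hence $f(\Sigma)-\Sigma_*W$ is PD. For $k\in\Lambda$, it follows that
$$p^+(k)\ge\widehat{f(\Sigma)}(k)\ge\frac12\sum_{j\in\Lambda}\widehat W(k-j)\,\bar p(j). \tag{7}$$
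The right side is positive, because $\widehat W(0)>0$ by (6).

*Step 3: symmetrization.* Put $y_k=\sqrt{\bar p(k)/p^+(k)}$. Then
$$2y_jy_k\le\frac{\bar p(j)}{p^+(k)}+\frac{\bar p(k)}{p^+(j)}.$$
Since $\widehat W$ is even and nonnegative, (7) gives $\sum_{j,k\in\Lambda}\widehat W(k-j)y_jy_k\le2n$. On the other hand, $W\ge0$ and (6) give
$$\sum_{j,k\in\Lambda}\widehat W(k-j)y_jy_k=\int W\Big|\sum_ky_ke^{ik\cdot x}\Big|^2d\mu\ge\frac14\Big(\sum_ky_k\Big)^2\int_AW\,d\mu\ge\frac{ca}{K^M}\Big(\sum_ky_k\Big)^2.$$
As $n\ge K^M$, we obtain $n^{-1}\sum_ky_k\le Ca^{-1/2}$.

Let $E\subset\Lambda$ consist of $m$ modes at which $p^+$ is smallest. The geometric mean of $y$ over $E$ is at most $m^{-1}\sum_{k\in\Lambda}y_k\le2Ca^{-1/2}$. The geometric mean of $\bar p$ over $E$ is at least $\Phi/n$, because $\bar p$ and $p$ have the same $m$ smallest values. Since $p^+=\bar p/y^2$, we conclude that $\Phi^+\ge ca\Phi$. ∎

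The next lemma is a form of Wiener's localization argument for functions with nonnegative Fourier coefficients.

**Lemma A.2 (Localization).** If $F$ is PD, then $(PF)(0)\le C\langle|F|\rangle_N$. If $F$ is also nonnegative and even in each coordinate, then for every $j\in\Lambda$,
$$\sum_{k\in\Lambda}\widehat F^N(k-j)\ge2^{-M-1}\langle F\rangle_N .$$

*Proof.* Let $Y,Y'$ be independent samples of $\mu_N$ conditioned on $Q/2$. Their law is symmetric, and all Fourier coefficients of $F$ are nonnegative, so
$$\mathbb EF(Y-Y')\ge\sum_{k\in\Lambda}\widehat F^N(k)\,(\mathbb E\cos k\cdot Y)^2\ge\tfrac14(PF)(0).$$
The law of $Y-Y'$ is supported in $Q$. Its density with respect to $\mu_N$ is at most $1/\mu_N(Q/2)\le CK^M$. This proves the first claim.

For the second claim, $\Lambda-j$ contains the intersection of $\Lambda$ with a closed orthant. The sum is therefore at least $2^{-M}(PF)(0)$. The Fejér kernel
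$$\mathcal F(x)=\sum_{k\in\Lambda}\prod_{s=1}^M\Big(1-\frac{|k_s|}K\Big)e^{ik\cdot x}$$
is nonnegative and is at least $K^M/2$ on $Q$. Hence $(PF)(0)\ge\int F\mathcal F\,d\mu_N\ge\langle F\rangle_N/2$. ∎

**Lemma A.3 (One layer).** If $d\le\delta\le q/100$ and $\delta>0$, then
$$d^+\le C\delta\,\big[\langle\min(V,v(\delta))\rangle_N+\tau v(\delta)\big].$$

*Proof.* Let $\Delta=\psi(\tilde h)-\psi(h)$ and $R(x)=\mathbb E[\Delta(x)\Delta(0)]$. Then $R$ is PD, and (1) gives $d^+=(PR)(0)+\tau R(0)$. By Lemma A.2 and the monotonicity of $v$, it suffices to prove
$$|R(x)|\le C\delta\,v(\max(u(x),\delta))\qquad(x\in Q). \tag{8}$$

*Case $u(x)\le100\delta$.* Let $Y=h(0)+\sqrt\delta\,\xi$, with $\xi$ an independent standard Gaussian. For $Z\in\{h(0),\tilde h(0)\}$, let $S'$ be the covariance of $(Z,Y)$.

The variances of $(Z+Y)/\sqrt2$ and $(Z-Y)/\sqrt2$ are at most $2.5q$ and $\delta$. A $2\times2$ covariance matrix is dominated by twice its diagonal, so $S'\preceq4S_\delta$. Moreover,
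$$\det S'\ge\delta\operatorname{Var}Z\ge0.81q\delta,\qquad \det S_\delta\le2q\delta.$$

The function $F(z)=(\psi(z_1)-\psi(z_2))^2$ satisfies $F(2z)\le4\beta^2F(z)$ and $\mathbb E_{S_\delta}F=2g(\delta)$. By (4) and (5), $\mathbb E(\psi(Z)-\psi(Y))^2\le C\delta v(\delta)$ for both choices of $Z$. The triangle inequality gives
$$|R(x)|\le R(0)\le C\delta v(\delta).$$
Since $\max(u(x),\delta)\le100\delta$, (8) follows from (5).

*Case $u=u(x)>100\delta$.* Put $w=\tilde h-h$, so that
$$\Delta(x)=w(x)\int_0^1\psi'(h(x)+sw(x))\,ds.$$
Fix $s,t\in[0,1]$. Let $Z=(h(x)+sw(x),\,h(0)+tw(0))$, and let $S'$ be its covariance.

The pair $(h(x),h(0))$ has covariance $S_u\succeq uI$. The added vector has covariance at most $2\delta I\preceq S_u/50$. The triangle inequality in $L^2$ gives $\frac12S_u\preceq S'\preceq2S_u$.

Let $\zeta=Z^\top S'^{-1}Z$. Gaussian regression gives $\mathbb E[w(y)^2\mid Z]\le\delta(1+\zeta)$ for $y\in\{0,x\}$. Hence
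$$\mathbb E\big[|w(x)w(0)|\ \big|\ Z\big]\le\delta(1+\zeta)\le4\delta e^{\zeta/4}.$$
With $F(z)=\psi'(z_1)\psi'(z_2)$, we obtain
$$\mathbb E\big[|w(x)w(0)|F(Z)\big]\le4\delta\,\mathbb E\big[e^{\zeta/4}F(Z)\big]=8\delta\,\mathbb E_{2S'}F\le32\beta^2\delta\,v(u).$$
The last step is (4), with $S_u\preceq2S'\preceq4S_u$. Integrating over $s$ and $t$ proves (8). ∎

**Lemma A.4 (Summation over scales).** For every $r\ge1$,
$$\langle\min(V,ra)\rangle_N+\tau ra\le Ca\,\Gamma(r).$$

*Proof.* Only the first term needs an estimate. Since $p>0$ on $\Lambda$, we have $u>0$ on $Q\setminus\{0\}$.

*Case $N=\infty$.* The inequality $1-\cos2t\le4(1-\cos t)$ gives $u(2^jx)\le4^ju(x)$. By (5) and monotonicity, $V(x)\le C2^jV(2^jx)$ for $x\in2^{-j}A$. These shells partition $Q\setminus\{0\}$, so
$$\langle\min(V,ra)\rangle_\infty\le Ca\sum_{j\ge0}2^{-jM}\min(2^j,r).$$
The sum is at most $2$ for $M\ge2$, and at most $3+\log_2r$ for $M=1$.

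*Case $N<\infty$.* The recursion preserves the symmetry of the input. We claim that at every layer
$$u(x)\ge\tfrac23K^2|x|^2\,u(y)\qquad(x,y\in Q). \tag{9}$$
First consider a function $\sum_{k\in\Lambda}\alpha_k(1-\cos k\cdot x)$ with symmetric coefficients $\alpha_k\ge0$. The form $\sum\alpha_k(k\cdot x)^2$ is a multiple of the squared Euclidean norm, and $t^2/3\le1-\cos t\le t^2/2$ for $|t|\le1$. This gives (9) for such a function.

Property (9) is preserved by sums. It is also preserved by composition with $g$, because $g$ is increasing and concave, $g(0)=0$, and $\frac23K^2|x|^2\le1$. Now $u_0$ is a function of the above form, and $u^+$ is the sum of such a function and $\tau g(u)$. This proves (9).

By (3), (5) and (9), $V(x)\le Ca/(K|x|)$ on $Q\setminus\{0\}$. At most $Cj^{M-1}$ grid points have $|x|=2\pi j/N$. Treating the origin separately,
$$\langle\min(V,ra)\rangle_N\le a\Big(\frac KN\Big)^M\Big[r+C\sum_{1\le j\le N/K}j^{M-1}\min\Big(r,\frac N{Kj}\Big)\Big].$$
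For $M\ge2$, the sum contributes at most $Ca$. For $M=1$, it contributes at most $Ca\int_0^1\min(r,1/s)\,ds=Ca(1+\log r)$. ∎

**Lemma A.5 (Spatial variation).** For $x\in Q$,
$$u^+(x)\le CK^2|x|^2g(U)+\tau g(U).$$
In particular, $U^+\le Cg(U)\le CaU$.

*Proof.* Let $F=f(\Sigma)$. Then $g(u(y))=\sum_j\widehat F(j)(1-\cos j\cdot y)$, and
$$u^+(x)=\sum_{k\in\Lambda}\sum_{j\equiv k}\widehat F(j)(1-\cos k\cdot x)+\tau g(u(x)).$$
Because $N\ge2K-1$, each $j$ occurs at most once, and $|k|\le\min(K,|j|)$. Therefore
$$1-\cos k\cdot x\le CK^2|x|^2\min(1,|j|^2/K^2).$$
The Lebesgue average of $1-\cos j\cdot y$ over $y\in Q$ is
$$1-\prod_{s=1}^M\operatorname{sinc}\frac{j_s}{MK}\ge c\min(1,|j|^2/K^2),\qquad \operatorname{sinc}t=\frac{\sin t}t.$$
The double sum is thus at most $CK^2|x|^2$ times the average of $g(u)$ over $Q$. This proves the first claim. The second follows from (3) and (5). ∎

## Appendix B. Proof of Theorem 3.4

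**Proof.** The lower bounds follow from Theorem 3.3.

For the upper bounds, take $\sigma_\ell=1$, no biases, and $\phi(t)=\tanh(\gamma t)$. As $\gamma\to\infty$, the Gaussian expectations in (1) converge to those of the sign function. The convergence is uniform in the correlation and locally uniform in the positive variance. At any fixed depth, the covariances therefore converge to those of the sign network. It suffices to achieve the strict inequality $d_L>q_L$ for that network.

Normalize the variance to one at each layer. The two inputs then have a common autocorrelation $\Sigma$, with spectrum $p$, and a cross-correlation $X$. With $f=\frac2\pi\arcsin$,
$$\Sigma^+=\frac{Pf(\Sigma)}Z,\qquad X^+=\frac{Pf(X)}Z,\qquad Z=(Pf(\Sigma))(0)\le1 .$$
Lemma B.1 below gives $p\asymp1/n$ on $\Lambda$ at every layer. In particular, $\widehat{f(\Sigma)}=Zp^+\le C/n$ on $\Lambda$.

Suppose that $0\le\widehat X\le\rho p$, where $\rho=1-\eta$ and $0<\eta\le1/2$. We claim that the same holds at the next layer with
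$$\eta^+=\eta\,\max\big\{1+c,\ c\,\mathbf 1_{\{M=1\}}\log(1/\eta)\big\}. \tag{10}$$
Since $0\le\widehat{f(X)}\le\widehat{f(\rho\Sigma)}$, it is enough to show that
$$\widehat{f(\Sigma)}-\widehat{f(\rho\Sigma)}\ge\eta^+\,\widehat{f(\Sigma)}\quad\text{on }\Lambda.$$

*The first term of (10).* Write $\widehat{f(\Sigma)}=\frac2\pi p+T$, where $T$ collects the convolution powers of order at least three. Each $k\in\Lambda$ is a sum of two elements of $\Lambda$ in at least $K^M$ ways. On $\Lambda$, it follows that
$$T\ge\frac1{3\pi}\,p*p*p\ge cK^{2M}n^{-3}\ge c\,\widehat{f(\Sigma)}.$$
Since $\rho-\rho^3\ge3\eta/4$,
$$\widehat{f(\Sigma)}-\widehat{f(\rho\Sigma)}\ge\eta\,\widehat{f(\Sigma)}+(\rho-\rho^3)T\ge(1+c)\eta\,\widehat{f(\Sigma)}.$$

*The second term of (10).* Let $M=1$ and $W=f'(\rho\Sigma)$, which is PD and nonnegative. Since $1-\Sigma(x)\le K^2x^2/2$, we have $W(x)\ge c(\eta+K^2x^2)^{-1/2}$ on $Q$. Hence $\langle W\rangle_\infty\ge c\log(1/\eta)$.

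By the binomial theorem, $f(\Sigma)-f(\rho\Sigma)-\eta\Sigma W$ is PD. For $k\in\Lambda$, Lemma A.2 gives
$$\widehat{\Sigma W}(k)\ge\frac cn\sum_{j\in\Lambda}\widehat W(k-j)\ge\frac cn\log\frac1\eta\ge c\log\frac1\eta\cdot\widehat{f(\Sigma)}(k).$$
This proves (10).

Initially $\eta=\epsilon^2/2$. Once $\eta>1/2$, we have $d_L/q_L=2(1-X_L(0))>1$. The first term of (10) achieves this within $C\log(1/\epsilon)$ layers.

For $M=1$, put $t=\log(1/\eta)$ and $t_0=\log(2/\epsilon^2)$. While $t\ge t_0/\log^2t_0$, each layer decreases $t$ by at least $(1-o(1))\log t_0$. The remaining decrease takes $O(t_0/\log^2t_0)$ layers. The total is at most $(1+o(1))t_0/\log t_0$. No constant depends on $K$. ∎

**Lemma B.1 (The spectrum stays flat).** In the normalized sign recursion started from $p_0=1/n$, every layer satisfies $\lambda^M/n\le p_\ell\le\lambda^{-M}/n$ on $\Lambda$, where $\lambda=e^{-24}$.

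*Proof.* Put $J=K-1$. Call a nonnegative sequence $s$ on $\mathbb Z$ *good* if it is even and log-concave, its support is a finite interval, and $s(J)\ge\lambda s(0)>0$. Good sequences are non-increasing on $j\ge0$, and truncation to $[-J,J]$ preserves goodness.

We claim that $r*s$ is good whenever $r$ and $s$ are good and $r$ is supported in $[-J,J]$. The convolution of log-concave sequences without internal zeros is again such a sequence [8], so only the last condition needs proof.

Normalize $r(0)=s(0)=1$. Log-concavity gives $r(j),s(j)\ge\lambda^{j/J}$ for $0\le j\le J$. Thus $\varphi(j)=\log(r(j)\lambda^{-j/J})$ is nonnegative and concave on this range, and
$$(r*s)(J)\ge\sum_{j=0}^Jr(j)s(J-j)\ge\lambda\sum_{j=0}^Je^{\varphi(j)}\ge\lambda\Big(K+\sum_{j=0}^J\varphi(j)\Big).$$
Also
$$(r*s)(0)=1+2\sum_{j=1}^Jr(j)s(j)\le2K.$$

If $(r*s)(0)\le K$, the claim follows. Otherwise $\sum_{j=1}^Jr(j)>J/2$. With $j_0=\lceil J/4\rceil$, this sum is at most $J/4+Jr(j_0)$. Hence $r(j_0)\ge1/4$ and $\varphi(j_0)\ge6-\log4\ge4$.

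The sum of the $\varphi(j)$ is at least the integral of their piecewise linear interpolation. By concavity, that integral is at least $J\varphi(j_0)/2\ge2J\ge K$. So $(r*s)(J)\ge2K\lambda$, which proves the claim.

Now $p_0$ is a tensor product of $M$ good sequences supported in $[-J,J]$. Each new spectrum is a nonnegative combination of truncated convolution powers of the previous one. By the claim and induction, $p_\ell$ is a countable nonnegative combination of such tensor products. Hence $\lambda^Mp_\ell(0)\le p_\ell(k)\le p_\ell(0)$ on $\Lambda$. Since $\sum_kp_\ell(k)=1$, the lemma follows. ∎

## Appendix C. Proof of Theorem 3.5

**Proof.** Put $T_\ell=(P+\tau I)G_\ell$, so that $G_\ell=V_\ell T_{\ell+1}$. All these functions are PD. Lemma A.2 and $|T_{\ell+1}|\le T_{\ell+1}(0)$ give
$$T_\ell(0)\le C\big[\langle V_\ell\rangle_N+\tau V_\ell(0)\big]T_{\ell+1}(0).$$
By Lemma A.4, whenever $r\ge1$ and $V_\ell(0)\le ra_\ell$,
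$$T_\ell(0)\le Ca_\ell\,\Gamma(r)\,T_{\ell+1}(0). \tag{11}$$
By Lemma 3.2,
$$\prod_{\ell<L}a_\ell\le C^L\frac{\Phi_L}{\Phi_0}\le C^L\kappa\,\frac{q_L}{q_0}. \tag{12}$$

*Part (a).* Here $\Gamma\equiv1$, so (11) and (12) prove the claim.

*Upper bound in (b).* Lemma C.1 below gives $a_\ell\ge c$ and $V_\ell(0)\le C\chi$ for all large $\ell$. We may therefore take $r=C\chi$ in (11), apart from finitely many layers. Those layers contribute a factor independent of $L$. Since $q_L$ is bounded and $G_0(0)=V_0(0)T_1(0)$, the upper bound follows from (12).

*Lower bound in (b).* Equation (2) gives $G_\ell(0)\ge\tau V_\ell(0)G_{\ell+1}(0)$. By Lemma C.1,
$$\liminf_{L\to\infty}G_0(0)^{1/L}\ge c\tau\chi. \tag{13}$$
For a symmetric input, Lemma A.2 also gives
$$(PG_\ell)(0)\ge\sum_{j\in\Lambda}\widehat G_{\ell+1}^N(j)\sum_{k\in\Lambda}\widehat V_\ell^N(k-j)\ge c\,\langle V_\ell\rangle_N\,(PG_{\ell+1})(0).$$
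Since $G_0(0)\ge(PG_0)(0)$ and every $\langle V_\ell\rangle_N$ is positive, it remains to bound $\langle V_\ell\rangle_N$ from below for large $\ell$.

Lemma C.1 gives $\langle V_\ell\rangle_N\ge c$. If $N<\infty$, the origin alone contributes $(K/N)^MV_\ell(0)\ge c(K/N)^M\chi$. Together with (13), this settles $M\ge2$.

Let $M=1$. If $\tau>\chi^{-1/2}$, then $\tau\chi\ge\log\chi$, and (13) supplies the logarithmic term. Otherwise $\gamma=\chi^{-1}+\sqrt\tau\le2\chi^{-1/4}$, and Lemma C.1 gives
$$\langle V_\ell\rangle_N\ge c\int_0^1\frac{ds}{\gamma+s}\ge c\log\big(1+\chi^{1/4}/2\big)\ge c\log\chi .$$
On a grid, the first inequality holds because a left Riemann sum of a decreasing function dominates its integral. The largest of these lower bounds is at least $c\Gamma(\chi)$. ∎

**Lemma C.1 (Tanh estimates).** In the setting of Theorem 3.5(b), for all sufficiently large $\ell$,
$$V_\ell(0)\asymp\chi,\qquad V_\ell(x)\ge\frac c{\chi^{-1}+\sqrt\tau+K|x|}\ge\frac c3\quad(x\in Q).$$

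*Proof.* The function $\tanh'(z_1)\tanh'(z_2)$ is bounded below by a positive constant on the unit disc, and bounded above by $16e^{-2\|z\|_2}$. Integrating in the eigenbasis of $S_t$ gives
$$v(t)\asymp\frac{\sigma^2}{\sqrt{\det(I+S_t)}}\asymp\frac{\sigma^2}{\sqrt{(1+q)(1+t)}}\qquad(0\le t\le q). \tag{14}$$
In particular, $\chi\asymp\sigma^2/\sqrt{1+q^*}$.

We next show that, for all large $\ell$,
$$1+q^*\asymp1+q_\ell\asymp1+\sigma^2+\sigma_b^2. \tag{15}$$
Both $q^*$ and $q_\ell$, for $\ell\ge1$, lie in $[\sigma_b^2,\,2\sigma^2+\sigma_b^2]$. It therefore suffices to bound $1+q^*$ and $1+q_\ell$ from below by $c\sigma^2$.

Let $c_0=\mathbb E\tanh^2\xi$. If $c_0\sigma^2\ge1$, the bounded continuous map defining $q^*$ sends $c_0\sigma^2$ to a value at least as large, so $q^*\ge c_0\sigma^2$. In either case $1+q^*\ge c_0\sigma^2$.

For $q_\ell$, put $z_\ell=\sum_{k\in\Lambda}p_\ell(k)$. Then $0<z_\ell\le q_\ell\le z_\ell+\tau\sigma^2$. By (14), $f'(0)\ge c_1\sigma^2/(1+q_\ell)$. Keeping only the linear term of $f$ gives
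$$z_{\ell+1}\ge\frac{c_1\sigma^2z_\ell}{1+\tau\sigma^2+z_\ell},\qquad q_{\ell+1}\ge\frac{c_1\tau\sigma^2q_\ell}{1+q_\ell}.$$
A positive sequence with $y_{\ell+1}\ge\alpha y_\ell/(\gamma+y_\ell)$ satisfies $\liminf y_\ell\ge\alpha-\gamma$, by comparison with the iterates of this increasing map. Hence
$$\liminf_{\ell\to\infty}(1+q_\ell)\ge\max(c_1-\tau,\ c_1\tau)\,\sigma^2\ge c\sigma^2,$$
which proves (15).

By (14) and (15), for large $\ell$ we have $v(t)\asymp\chi/\sqrt{1+t}$ and $g(t)\le C\chi\sqrt t$ on $[0,q_\ell]$. In particular, $V_\ell(0)\asymp\chi$.

Lemma A.5 now gives $U_{\ell+1}\le C\chi\sqrt{U_\ell}$, so eventually $U_\ell\le C\chi^2$. A second application of Lemma A.5 gives
$$u_{\ell+1}(x)\le C\chi^2\big(K^2|x|^2+\tau\big)\qquad(x\in Q).$$
Substituting this into $V=v(u)$ completes the proof. ∎
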